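# Estimation of a density from data with large measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a density from data with additive measurement errors that are independent of the true values. The errors may be arbitrarily large, they may depend on each other, and their distribution is unknown. We only know that the set of affected observations belongs to a given hereditary family of sets.

We determine exactly for which families every density can be estimated consistently in $L_1$, up to translation. This is possible if and only if, for every $q>0$, a random set that contains each index independently with probability $q$ belongs to the family with probability tending to zero. In this sense, independent and identically distributed noise is the only obstruction. For example, one exact measurement at an unknown place in each batch of $k_n$ measurements suffices if and only if $k_n=o(\log n)$. For Lipschitz densities, the minimax risk lies between two fixed powers of the threshold of the family. We also give a necessary and sufficient condition when the remaining observations carry small errors, and an estimate for stationary errors that needs no knowledge of the family. The results are applied to the density of residuals in a regression model in which most responses are corrupted.

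*AMS classification:* Primary 62G07; secondary 62G20, 62G35.

*Key words and phrases:* Blind deconvolution, density estimation, hypercontractivity, $L_1$ error, measurement errors, residuals, thresholds, universal consistency.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent and identically distributed (i.i.d.) real random variables with density $f$. From $X_1,\dots,X_n$ one can estimate $f$ consistently in $L_1$, whatever $f$ is (Devroye (1983)). Suppose that we observe only

$$\bar X_{i,n}=X_i+Y_{i,n}\qquad(i=1,\dots,n).$$

Throughout the paper, **the array of errors $(Y_{i,n})$ is independent of the sequence $(X_i)$**. The errors may be deterministic or mutually dependent, and no moments are assumed.

If the errors are independent and their distributions are known, this is a deconvolution problem (cf., e.g., Devroye (1989) and Delaigle and Meister (2008)). Unknown error distributions have been treated with the help of replicated measurements (Li and Vuong (1998)), two noise levels (Meister, Stadtmüller and Wagner (2010)), or symmetry of the noise together with restrictions on $f$ (Delaigle and Hall (2016)).

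Bott, Devroye and Kohler (2013) use no information of this kind. Their Theorem 4 shows that the kernel estimate remains consistent for all $f$ if the errors are independent and *diminishing*, which means that their average distribution converges weakly to the point mass at zero. They point out that this condition cannot simply be dropped. Indeed, i.i.d. errors with law $\nu$ produce an exact sample from the density $f*\nu$. This makes estimation impossible even if each error is nonzero only with a tiny probability $q$.

This leaves open what actually separates harmless errors from harmful ones. Must most of the errors be small? We show that they need not, and we give a complete answer in terms of the positions at which large errors may occur. Let $\mathcal D_n$ be the family of possible sets of affected observations. Our first result says that *$f$ can be recovered up to translation if and only if $\mathcal D_n$ rules out the i.i.d. errors just described.* No condition on $f$, on the size of the errors, or on the combinatorial structure of $\mathcal D_n$ is needed.

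For instance, it suffices that one measurement in every batch of a hundred is exact. We need not know which one, and the other ninety-nine errors are arbitrary. In general the exact measurements cannot be located from the data, and our estimate does not try to locate them.

Our second result is a finite sample version of this criterion. The third allows small errors on all other observations and is again a necessary and sufficient condition; diminishing noise corresponds to $\mathcal D_n=\{\emptyset\}$. The fourth gives a single estimate for a large class of stationary errors, including all ergodic errors of entropy zero.

The closest earlier results for large unknown errors are those of Gassiat and Rousseau (2016) and Gassiat, Le Corff and Lehéricy (2020), where the roles of signal and noise are reversed. The latter paper identifies the law of the i.i.d. summand up to translation if the other summand is stationary, has light tails, and satisfies a dependence condition on two consecutive terms. Its $L_1$ consistency theorem concerns Markov chains on a known compact set and densities that are Gaussian mixtures. These results cover some errors that ours do not, but they give neither a characterization nor $L_1$ consistency for all densities. That a process of entropy zero can be separated from an i.i.d. one goes back to Furstenberg (1967). Work on oblivious outliers (e.g., d'Orsi et al. (2021), Kalavasis et al. (2026)) restricts the number of corrupted observations and estimates finite-dimensional parameters. General families of corruptible sets are familiar in cryptography (Hirt and Maurer (2000)).

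Our main tool is a test for an arbitrary family of sets, with constants that do not depend on $n$. It is related to the combinatorial testing problems of Addario-Berry et al. (2010). There the coordinates outside the hidden set follow the null distribution, whereas here their distributions are arbitrary.

Section 2 contains the main results and the definition of the estimate. Section 3 treats the density of residuals. The proofs of the main results are given in Section 4.

## 2 Main results

Write $[n]=\{1,\dots,n\}$. A nonempty family $\mathcal D$ of subsets of $[n]$ is *hereditary* if it contains all subsets of its members. We say that the errors are *confined to* $\mathcal D$ if

$$\{i\in[n]:Y_{i,n}\ne0\}\in\mathcal D\quad a.s.$$

Let $R_q$ be the random subset of $[n]$ that contains each index independently with probability $q$. Set

$$\pi_q(\mathcal D)=\mathbf P\{R_q\in\mathcal D\},\qquad q(\mathcal D)=\max\{q\in[0,1]:\pi_q(\mathcal D)\ge1/2\}.$$

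The positive number $q(\mathcal D)$ is the *threshold* of $\mathcal D$. We measure the distance between densities by the pseudometric

$$\rho(g,f)=\inf_{\theta\in\mathbb R}\int|g(x+\theta)-f(x)|\,dx .$$

In Theorems 1–3 the estimates may depend on the given families.

**Theorem 1.** *For each $n$ let $\mathcal D_n$ be a hereditary family of subsets of $[n]$. The following statements are equivalent.*

*(a) There is a sequence of density estimates $f_n=f_n(\cdot,\bar X_{1,n},\dots,\bar X_{n,n})$ such that $\mathbf E\rho(f_n,f)\to0$ for all densities $f$ and all errors confined to $\mathcal D_n$.*

*(b) $\pi_q(\mathcal D_n)\to0$ for every $q\in(0,1)$.*

*(c) $q(\mathcal D_n)\to0$.*

*If they hold, $f_n$ can be chosen so that, for each $f$, the convergence is uniform over all such errors.*

**Corollary 1.** *In each of the following situations, statement (a) holds if and only if the given condition does.*

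1. *Each of $\lfloor n/k_n\rfloor$ given disjoint batches of size $k_n$ contains an exact measurement: $k_n=o(\log n)$.*
2. *Somewhere in the sample there are $\ell_n$ consecutive exact measurements: $\ell_n/\log n\to\infty$.*
3. *The observations are indexed by the edges of the complete graph on $N$ vertices, and the corrupted edges contain no clique on $k_N\ge2$ vertices: $k_N=o(\log N)$.*

**Proof.** In the first case $\pi_q=(1-q^{k_n})^{\lfloor n/k_n\rfloor}$. In the second,

$$1-\big(1-(1-q)^{\ell_n}\big)^{\lfloor n/\ell_n\rfloor}\le\pi_q\le n(1-q)^{\ell_n}.$$

In the third, the clique number of $R_q$ is $(2+o(1))\log N/\log(1/q)$ in probability (Bollobás and Erdős (1976)). In each case (b) is equivalent to the stated condition. □

**Remark 1.** The translation in $\rho$ cannot be avoided. Adding $1$ to the even observations from $f$ gives the same data as subtracting $1$ from the odd observations from $f(\cdot-1)$. If the location is fixed by a convention such as $\int\arctan(x)f(x)\,dx=0$, then centering $f_n$ in the same way yields convergence in $L_1$.

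The threshold also governs the risk at each sample size. Let $\mathcal F$ be the class of densities on $\mathbb R$ that vanish outside $[0,6]$ and are Lipschitz with constant one.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n$ and all hereditary families $\mathcal D$ of subsets of $[n]$,*

$$\frac{q(\mathcal D)}8\le\inf_{f_n}\ \sup\ \mathbf E\rho(f_n,f)\le C\,q(\mathcal D)^{1/5}.$$

*The supremum is over $f\in\mathcal F$ and all errors confined to $\mathcal D$.*

For batches of fixed size $k$, the minimax risk thus lies between constant multiples of $n^{-1/k}$ and $n^{-1/(5k)}$. We do not claim that the exponent $1/5$ is optimal.

Next we allow every observation to be inexact, and assume only that

$$\min_{D\in\mathcal D_n}\ \frac1n\sum_{i\notin D}\min(|Y_{i,n}|,1)\to0\quad a.s.\tag{1}$$

No rate of convergence in (1) is known to the statistician.

**Theorem 3.** *For hereditary families $\mathcal D_n$ the following statements are equivalent.*

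*(a) There are density estimates with $\rho(f_n,f)\to0$ in probability for all densities $f$ and all errors satisfying (1).*

*(b) There are density estimates with $\rho(f_n,f)\to0$ a.s. for all densities $f$ and all errors satisfying (1).*

*(c) $\limsup_{n\to\infty}n^{-1}\log\pi_q(\mathcal D_n)<0$ for every $q\in(0,1)$.*

*The estimates constructed for (b) converge in probability whenever (1) holds in probability.*

Condition (c) holds for batches of any fixed size. Independence between errors and true values cannot be dropped, even for $\mathcal D_n=\{\emptyset\}$: the counterexample in Theorem 3 of Bott, Devroye and Kohler (2013) applies to $\rho$ as well.

For stationary errors the family need not be known. Call a stationary process $(W_i)$ *non-dominating* if for every $q\in(0,1)$ there are $m\in\mathbb N$ and a hereditary family $\mathcal A$ of subsets of $[m]$ with

$$\mathbf P\big\{\{i\in[m]:W_i\neq0\}\in\mathcal A\big\}>\pi_q(\mathcal A).\tag{2}$$

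This says that $(1_{\{W_i\ne0\}})$ does not stochastically dominate an i.i.d. Bernoulli sequence with positive parameter. It holds, for example, if the runs of nonzero errors have bounded length. A stationary process $(V_i)$ has *entropy zero* if $(\psi(V_i))$ has entropy rate zero for every measurable $\psi$ with finitely many values. Periodic and quasiperiodic errors with a uniform random phase are examples.

**Theorem 4.** *There is one sequence of density estimates $f_n$ with the following property. Let $(V_i)$ be stationary and ergodic with entropy zero, and let $(W_i)$ be stationary, ergodic and non-dominating. If*

$$\frac1n\sum_{i=1}^n\min(|Y_{i,n}-V_i-W_i|,1)\to0\quad a.s.,$$

*then $\rho(f_n,f)\to0$ a.s. for every density $f$.*

**Remark 2.** Both conditions are sharp in the following sense. If (2) fails for some $q$, then an i.i.d. Bernoulli sequence can be coupled with $(W_i)$ so that it vanishes wherever $W_i$ does (Strassen (1965)). If an ergodic process has positive entropy, then some stationary coding of it is a nondegenerate i.i.d. Bernoulli sequence (Sinai (1964)). By the example in Section 4.2, no estimate can handle all errors placed inside the first process, or all codings of the second.

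We now define the estimates, beginning with a test statistic. For a hereditary family $\mathcal D$ put

$$G(x)=\sum_{D\in\mathcal D}\ \prod_{i\in D}x_i\prod_{i\notin D}(1-x_i)\qquad(x\in\mathbb R^n),$$

$$F_s(x)=G\big(s+(1-s)x_1,\dots,s+(1-s)x_n\big)\qquad(0\le s\le1).$$

For $\gamma\in(0,1]$, $b\in[0,1]$ and $u\in[0,1]^n$ define

$$T_{\mathcal D,\gamma,b}(u)=\max_{0\le s\le1}\ 2^{-n}\!\!\sum_{\sigma\in\{-1,1\}^n}\!\!F_s(\xi)^2,\qquad\text{where }\ \xi_i=\frac{\gamma}{200}\,(u_i-b+\gamma+4\sigma_i).\tag{3}$$

**Proposition 1.** *Let $U_1,\dots,U_n$ be independent with values in $[0,1]$, and let $T=T_{\mathcal D,\gamma,b}(U_1,\dots,U_n)$.*

*(i) If $\mathbf EU_i\ge b$ for all $i$, then $\mathbf ET\le30\,\pi_{\gamma^2/200}(\mathcal D)$.*

*(ii) If there are $D\in\mathcal D$ and $a\le b-\gamma$ such that $\mathbf EU_i=a$ for all $i\notin D$, then $\mathbf E\{1/T\}\le1$.*

The idea behind (ii) is that $G(x)=1$ whenever $x$ vanishes outside a member of $\mathcal D$, whatever its other coordinates are. Hence $F_s(\xi)$ has mean one for a suitable $s$. This mean could come from rare events, and the averaging over the signs $\sigma_i$ turns it into a lower bound that holds with high probability.

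For a density $g$ define the score

$$S_g(z)=\frac12\left(\frac1{(1+g(z))^2}+\int\frac{g(x)^2}{(1+g(x))^2}\,dx\right)\in[0,1].$$

It is a proper scoring rule of Bregman type (cf. Gneiting and Raftery (2007)).

A *candidate* is a tuple $(g,\gamma,b,\mathcal D,v,\alpha)$, with $g,\gamma,b,\mathcal D$ as above, a correction $v\in\mathbb R^n$ and a level $\alpha>0$. It is *accepted* if

$$T_{\mathcal D,\gamma,b}\big(S_g(\bar X_{1,n}-v_1),\dots,S_g(\bar X_{n,n}-v_n)\big)\ \ge\ \frac{30\,\pi_{\gamma^2/200}(\mathcal D)}{\alpha}.$$

Given a finite list of candidates, **$f_n$ is the density $g$ of an accepted candidate with the smallest $b$.** Ties are broken by the order of the list. If no candidate is accepted, we use the first one. All our estimates have this form and differ only in the list.

## 3 Estimation of the density of residuals

Let $Z_1,Z_2,\dots$ be i.i.d. predictors in $\mathbb R^d$, and let $m:\mathbb R^d\to\mathbb R$ be an unknown measurable function. We observe

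$$\big(Z_i,\ m(Z_i)+X_i+Y_{i,n}\big)\qquad(i=1,\dots,n).$$

The residuals $X_i$ are i.i.d. with density $f$ and are independent of the collection of all predictors and errors. The errors may depend on the predictors.

Without measurement errors, Devroye, Felber, Kohler and Krzyżak (2012) obtain a universally consistent estimate of $f$ from the residuals of a consistent regression estimate. In our setting $m$ need not even be identifiable, because the errors can make every second response follow another regression function. The shape of $f$ can nevertheless be recovered.

**Corollary 2.** *Let $\mathcal D_n$ satisfy condition (c) of Theorem 3. Then there are density estimates such that $\rho(f_n,f)\to0$ a.s. for every $f$, every measurable $m$, every distribution of $Z_1$, and all errors satisfying (1).*

**Proof.** Let $m_1,m_2,\dots$ enumerate the finite rational linear combinations of indicators of dyadic cubes. Use the estimate of Lemma 5 below with the models $(\mathcal D_n,(m_j(Z_i))_{i\le n})$ and weights $1/(2j^2)$, $j\le n$. Condition on all predictors and errors, so that the total errors $y_i=m(Z_i)+Y_{i,n}$ are deterministic.

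Given $f$ and $\epsilon$, take $q$ from Lemma 5. Choose $\beta>0$ with $\pi_q(\mathcal D_n)\le e^{-2\beta n}$ for large $n$, and take the corresponding $\delta$. The functions $m_j$ are dense for convergence in probability, so $\mathbf E\min(|m(Z_1)-m_j(Z_1)|,1)<\delta$ for some $j$. By (1) and the strong law of large numbers, almost surely the $j$-th model satisfies (8) for all large $n$. The Borel–Cantelli lemma gives the assertion. □

## 4 Proofs

### 4.1 Auxiliary results

The first lemma is a version of Bonami's inequality, with its usual proof (Bonami (1970); O'Donnell (2014), Chapter 9).

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_n$ be independent and centered with $|\zeta_i|\le\kappa$. For all real coefficients $c_A$,*

$$\Big\|\sum_{A\subseteq[n]}c_A\prod_{i\in A}\zeta_i\Big\|_4^2\le\sum_{A\subseteq[n]}c_A^2\,(4\kappa^2)^{|A|}.$$

**Proof.** Write the sum as $P_0+\zeta_nP_1$, where $P_0$ and $P_1$ do not involve $\zeta_n$. We use $\mathbf E\zeta_n=0$, the bound $4\kappa^3|P_0P_1^3|\le2\kappa^2P_0^2P_1^2+2\kappa^4P_1^4$ and the Cauchy–Schwarz inequality to get

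$$\mathbf E(P_0+\zeta_nP_1)^4\le\mathbf EP_0^4+8\kappa^2\mathbf EP_0^2P_1^2+3\kappa^4\mathbf EP_1^4\le\big(\|P_0\|_4^2+4\kappa^2\|P_1\|_4^2\big)^2 .$$

The assertion follows by induction on $n$. □

In the next proof, the maximum over $s$ is handled by a dyadic argument of the kind used by Christ and Kiselev (2001). Part (ii) is inspired by reverse hypercontractivity (Borell (1982); Mossel, Oleszkiewicz and Sen (2013)), but we prove it directly.

**Proof of Proposition 1.** If $[n]\in\mathcal D$, then $G\equiv1$ and both claims are trivial. So assume $[n]\notin\mathcal D$. Put $\lambda=\gamma/200$. Regard the $\sigma_i$ as independent uniform signs that are independent of the $U_i$, and define $\xi$ by (3) with $u_i=U_i$.

*(i)* The $\xi_i$ are independent. Their means $p_i$ satisfy $\lambda\gamma\le p_i\le2\lambda\le1/2$, and $|\xi_i-p_i|\le5\lambda$. In particular,

$$4(5\lambda)^2=\lambda\gamma/2\le p_i(1-p_i).$$

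Let $R$ contain each $i$ independently with probability $p_i$, and let $1_R$ be its indicator vector. A polynomial $P$ that is affine in each variable can be written as $\sum_Ac_A\prod_{i\in A}(x_i-p_i)$. Lemma 1 therefore yields

$$\|P(\xi)\|_4^2\le\sum_Ac_A^2\prod_{i\in A}p_i(1-p_i)=\mathbf EP(1_R)^2.\tag{4}$$

For $A\subseteq[n]$ we have $F_s(1_A)=\mathbf P\{A\cup R_s\in\mathcal D\}$. This number lies in $[0,1]$ and is nonincreasing in $s$. Put $\mu(s)=\mathbf EF_s(1_R)$. For $s\le s'$, (4) gives

$$\|F_s(\xi)-F_{s'}(\xi)\|_4^2\le\mu(s)-\mu(s').$$

The polynomial $\mu$ is nonincreasing on $[0,1]$, and $\mu(0)>0=\mu(1)$. Hence it is strictly decreasing there. For $t\in[0,1]$ define $s(t)$ by $\mu(s(t))=t\mu(0)$, and set $\Gamma_t=F_{s(t)}(\xi)$. This process has continuous paths, $\Gamma_0=G(1,\dots,1)=0$, and

$$\|\Gamma_t-\Gamma_{t'}\|_4\le\sqrt{\mu(0)\,|t-t'|}.$$

Expanding $t$ in base two, we obtain

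$$\sup_t|\Gamma_t|\le\sum_{k\ge1}\ \max_{0\le l<2^k}\big|\Gamma_{(l+1)2^{-k}}-\Gamma_{l2^{-k}}\big|.$$

The $k$-th maximum has $L_4$ norm at most $2^{k/4}2^{-k/2}\sqrt{\mu(0)}$. Consequently,

$$\mathbf ET\le\big\|\sup_t|\Gamma_t|\big\|_4^2\le\frac{\mu(0)}{(2^{1/4}-1)^2}\le30\,\mu(0).$$

Finally, $\mu(0)=\mathbf P\{R\in\mathcal D\}\le\pi_{\lambda\gamma}(\mathcal D)$, because $p_i\ge\lambda\gamma$ and $\mathcal D$ is hereditary.

*(ii)* Since $a-b+\gamma\le0$, there is $s\in[0,1)$ with $s+(1-s)\lambda(a-b+\gamma)=0$. The numbers

$$z_i=s+(1-s)\lambda(\mathbf EU_i-b+\gamma)$$

vanish for $i\notin D$. All subsets of $D$ belong to $\mathcal D$, so

$$G(z)=\sum_{A\subseteq D}\ \prod_{i\in A}z_i\prod_{i\in D\setminus A}(1-z_i)=1 .$$

Put $P(x)=G(z+(1-s)\lambda x)$ and $\tilde U_i=U_i-\mathbf EU_i$. For $0\le k\le n$ let

$$M_k=2^{-n}\sum_\sigma P(\tilde U_1+4\sigma_1,\dots,\tilde U_k+4\sigma_k,0,\dots,0)^2 .$$

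Then $M_0=1$ and $M_n\le T$. It suffices to show that the $M_k$ are positive and that $(1/M_k)$ is a supermartingale.

Fix $U_1,\dots,U_{k-1}$ and assume $M_{k-1}>0$. The polynomial in the definition of $M_k$ has the form $P_0+(\tilde U_k+4\sigma_k)P_1$, where $P_0,P_1$ are functions of $\sigma_1,\dots,\sigma_{k-1}$. In terms of the $L_2$ inner product with respect to the signs,

$$M_{k-1}=\|P_0\|^2,\qquad M_k=\|P_0\|^2+2\tilde U_k\langle P_0,P_1\rangle+(\tilde U_k^2+16)\|P_1\|^2 .$$

Let $t=\langle P_0,P_1\rangle/\|P_0\|^2$, which does not depend on $U_k$. Since $\|P_1\|^2\ge t^2\|P_0\|^2$,

$$M_k/M_{k-1}\ge(1+t\tilde U_k)^2+16t^2>0 .$$

If $|t|\ge1/4$, this gives $1/M_k\le1/M_{k-1}$. If $|t|<1/4$, put $h=t\tilde U_k$. Then $|h|\le|t|$ and $1-2h\ge1/2$, so

$$(1+2h+16t^2)(1-2h)\ge1-4h^2+8t^2\ge1 .$$

Hence $M_{k-1}/M_k\le1-2t\tilde U_k$, and the right-hand side has conditional expectation one. □

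For densities $f$ and $g$ put

$$H(f)=\frac12\int\frac f{1+f},\qquad\Delta(f,g)=\frac12\int\frac{(f-g)^2}{(1+f)(1+g)^2},\qquad\Delta^*(f,g)=\inf_\theta\Delta(f,g(\cdot+\theta)).$$

Clearly $H(f)\le1/2$ and $\Delta(f,g)\le\int|f-g|$.

**Lemma 2.** *(a) For all $\theta\in\mathbb R$, $\ \mathbf ES_g(X_1+\theta)=H(f)+\Delta(f,g(\cdot+\theta))$.*

*(b) For every $f$ and $\epsilon>0$ there is $\gamma_0>0$ such that, for all densities $g$, $\Delta^*(f,g)<\gamma_0$ implies $\rho(g,f)\le\epsilon$.*

**Proof.** We have $S_g(x+\theta)=S_{g(\cdot+\theta)}(x)$. Thus (a) follows by integrating the identity

$$\frac{f+g^2}{(1+g)^2}=\frac f{1+f}+\frac{(f-g)^2}{(1+f)(1+g)^2}.$$

For (b), let $A=\{x:|x|\le L,\ f(x)\le L\}$. On $A\cap\{g<f\}$ the denominator in $\Delta$ is at most $(1+L)^3$. By the Cauchy–Schwarz inequality,

$$\int|f-g|=2\int(f-g)_+\le2\int_{A^c}f+4\sqrt{L(1+L)^3\Delta(f,g)} .$$

Choose $L$ so that the first term is at most $\epsilon/2$, and apply the bound to the translates of $g$. □

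In the next three lemmas the errors are deterministic numbers $y_1,\dots,y_n$. Random errors are reduced to this case by conditioning.

**Lemma 3.** *For all densities $f,g$ there is a function $\eta:\mathbb R\to[0,1]$ with $\eta(0)=\lim_{\theta\to0}\eta(\theta)=0$ and the following property. Suppose that the levels in the list sum to $\bar\alpha$, and that the list contains a candidate $(g,\gamma,b,\mathcal D,v,\alpha)$ with*

$$H(f)+\Delta(f,g)\le b-\gamma.\tag{5}$$

*Let $B\subseteq[n]$ contain each $i$ independently with probability $\eta(y_i-v_i)$. Then*

$$\mathbf P\{\Delta^*(f,f_n)\ge b-H(f)\}\le\bar\alpha+\mathbf P\{B\notin\mathcal D\}+\frac{30\,\pi_{\gamma^2/200}(\mathcal D)}\alpha .$$

**Proof.** We first define $\eta$. Let $a=\mathbf ES_g(X_1)=H(f)+\Delta(f,g)$. For $\theta\in\mathbb R$ put

$$U=S_g(X_1+\theta),\qquad\kappa_\pm=\mathbf E(U-a)_\pm,\qquad\kappa=\min(\kappa_+,\kappa_-).$$

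Using auxiliary randomness, *keep* $U$ with probability $\kappa/\kappa_+$ if $U>a$, with probability $\kappa/\kappa_-$ if $U<a$, and always if $U=a$. A case with a zero denominator has probability zero. By construction,

$$\mathbf E\{(U-a)1_{\{U\text{ is kept}\}}\}=0.\tag{6}$$

Let $\eta(\theta)$ be the probability that $U$ is not kept. At $\theta=0$ we have $\kappa_+=\kappa_-$, so $\eta(0)=0$. As $\theta\to0$, the law of $U$ converges in total variation to that of $S_g(X_1)$, because translation is continuous in $L_1$. If $S_g(X_1)$ is nondegenerate, both ratios $\kappa/\kappa_\pm$ tend to one. Otherwise $\mathbf P\{U=a\}\to1$. In either case $\eta(\theta)\to0$.

Apply this construction independently to the variables $U_i=S_g(X_i+y_i-v_i)$, and let $B$ be the set of indices that are not kept. Conditionally on $B$, the $U_i$ are independent, and by (6) they have mean $a$ for $i\notin B$. On $\{B\in\mathcal D\}$ we may therefore apply Proposition 1(ii) and Markov's inequality. It follows that the given candidate fails to be accepted with probability at most

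$$\mathbf P\{B\notin\mathcal D\}+30\,\pi_{\gamma^2/200}(\mathcal D)/\alpha .$$

Call a candidate $(g',\gamma',b',\mathcal D',v',\alpha')$ *false* if $b'\le H(f)+\Delta^*(f,g')$. By Lemma 2(a), all its scores then have mean at least $b'$, whatever the errors are. By Proposition 1(i) and Markov's inequality, it is accepted with probability at most $\alpha'$. So the probability that some false candidate is accepted is at most $\bar\alpha$.

If the given candidate is accepted and no false one is, then the selected value $\hat b$ satisfies $H(f)+\Delta^*(f,f_n)<\hat b\le b$. □

Fix a sequence $g_1,g_2,\dots$ of densities that is $L_1$-dense in the set of all densities. A *model* is a pair $(\mathcal D,v)$. Given finitely many models with positive weights $w$, the *standard estimate* uses the candidates

$$\Big(g_j,\ \frac1k,\ \frac lk,\ \mathcal D,\ v,\ \frac w{4j^2k^3}\Big)\qquad(j,k\in[n],\ l\in[k])$$

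for each model. The sum of all levels is at most the sum $\bar w$ of all weights.

**Lemma 4.** *For every $f$ and $\epsilon>0$ there are $q\in(0,1/2)$, $C<\infty$ and a function $\eta$ as in Lemma 3 such that the following holds. For all $n\ge C$, all errors, all lists of models and each model $(\mathcal D,v)$ of weight $w$ in the list, the standard estimate satisfies*

$$\mathbf P\{\rho(f_n,f)>\epsilon\}\le\bar w+\mathbf P\{B\notin\mathcal D\}+C\,\pi_q(\mathcal D)/w,\tag{7}$$

*where $B$ is as in Lemma 3.*

**Proof.** Take $\gamma_0$ from Lemma 2(b). Choose $k\ge6$ with $3/k\le\gamma_0$, and $j$ with $\Delta(f,g_j)\le1/k$. Let $l=\lceil kH(f)\rceil+2$, so that $l\le k$. The corresponding candidate satisfies (5), and $b-H(f)<3/k$. Lemma 3 gives (7) with $q=1/(200k^2)$ and $C=120j^2k^3$. □

To accommodate small errors, we use the hereditary families

$$\mathcal D^r=\{A\subseteq[n]:|A\setminus D|\le r\text{ for some }D\in\mathcal D\}.$$

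Given models of total weight at most one, replace each model $(\mathcal D,v)$ of weight $w$ by the models $(\mathcal D^r,v)$, $0\le r\le n$, each of weight $w/(n^2(n+1))$. We call the standard estimate for this new list the *enlarged estimate*.

**Lemma 5.** *For every $f$ and $\epsilon>0$ there is $q\in(0,1/2)$ such that for every $\beta>0$ there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, and suppose that one of the given models $(\mathcal D,v)$, of weight $w$, satisfies*

$$\frac{\pi_q(\mathcal D)}w\le e^{-\beta n}\qquad\text{and}\qquad\min_{D\in\mathcal D}\sum_{i\notin D}\min(|y_i-v_i|,1)\le\delta n.\tag{8}$$

*Then the enlarged estimate satisfies $\mathbf P\{\rho(f_n,f)>\epsilon\}\le2/n^2$.*

**Proof.** Take $q$, $C$ and $\eta$ from Lemma 4. Choose $t\in(0,1/2)$ with $-t\log t-(1-t)\log(1-t)\le\beta/2$, and let $r=\lfloor tn\rfloor$. At most $e^{\beta n/2}$ subsets of $[n]$ have size at most $r$. Each $A\in\mathcal D^r$ is the disjoint union of such a subset and a set $A'\in\mathcal D$. Since $q<1/2$, we have $\mathbf P\{R_q=A\}\le\mathbf P\{R_q=A'\}$. Hence

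$$\pi_q(\mathcal D^r)\le e^{\beta n/2}\pi_q(\mathcal D).$$

Choose $\delta_0\in(0,1]$ with $\eta\le t/4$ on $[-\delta_0,\delta_0]$, and put $\delta=t\delta_0/4$. Then $\eta(\theta)\le t/4+\min(|\theta|,1)/\delta_0$ for all $\theta$. For a set $D$ attaining the minimum in (8), this gives $\mathbf E|B\setminus D|\le tn/2$. By Hoeffding's inequality,

$$\mathbf P\{B\notin\mathcal D^r\}\le\mathbf P\{|B\setminus D|>tn\}\le e^{-t^2n/2}.$$

Now (7), applied to $(\mathcal D^r,v)$, bounds the probability in question by

$$n^{-2}+e^{-t^2n/2}+Cn^2(n+1)e^{-\beta n/2},$$

which is at most $2/n^2$ for large $n$. □

### 4.2 Proof of Theorem 1

We start with a standard fact about thresholds (cf. Bollobás and Thomason (1987)). The union of $m$ independent copies of $R_{q/m}$ is distributed as $R_{q'}$ for some $q'\le q$. If this union belongs to $\mathcal D$, then so does each copy. Hence $\pi_q(\mathcal D)\le\pi_{q/m}(\mathcal D)^m$, and therefore

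$$\pi_q(\mathcal D)\le2^{-\lfloor q/q(\mathcal D)\rfloor}\qquad(0<q<1).\tag{9}$$

Thus (c) implies (b). The converse follows from the definition of the threshold.

Next assume (c). Use the standard estimate with the single model $(\mathcal D_n,0)$ of weight $q_n=q(\mathcal D_n)$, and condition on the errors. Since $\eta(0)=0$, we have $B\subseteq\{i:y_i\ne0\}$ and hence $B\in\mathcal D_n$ almost surely. By (7) and (9),

$$\mathbf P\{\rho(f_n,f)>\epsilon\}\le q_n+C\,2^{-\lfloor q/q_n\rfloor}/q_n\to0 .$$

The bound does not depend on the errors. Since $\rho\le2$, this proves (a) and the uniformity.

It remains to show that (a) implies (b). Since $\pi_q$ is nonincreasing in $q$, it suffices to consider $q\le1/2$. Let

$$f^{(0)}(x)=(1-|x-1|)_+,\qquad f^{(q)}(x)=(1-q)f^{(0)}(x)+qf^{(0)}(x-4).$$

Every translate of $f^{(0)}$ vanishes on $[0,2]$ or on $[4,6]$. Each of these intervals has mass at least $q$ under $f^{(q)}$, so $\rho(f^{(0)},f^{(q)})\ge2q$.

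Let the $X_i$ have density $f^{(0)}$. Let $I_1,I_2,\dots$ be i.i.d. Bernoulli variables with parameter $q$, independent of $(X_i)$, and realize $R_q$ as $\{i\le n:I_i=1\}$. Consider two situations:

- The true values are $X_i+4I_i$, which have density $f^{(q)}$, and there are no errors.
- The true values are $X_i$, and the errors are $4I_i1_{\{R_q\in\mathcal D_n\}}$.

In both, the errors are confined to $\mathcal D_n$ and independent of the true values. On the event $\{R_q\in\mathcal D_n\}$ the two data sets coincide. By the triangle inequality, the risks of any estimate in the two situations satisfy

$$\mathbf E\rho(f_n,f^{(q)})+\mathbf E\rho(f_n,f^{(0)})\ge2q\,\pi_q(\mathcal D_n).\tag{10}$$

So (a) implies (b). □

### 4.3 Proof of Theorem 2

The densities $f^{(0)}$ and $f^{(q)}$ belong to $\mathcal F$. Apply (10) with $q=\min(q(\mathcal D),1/2)$. Since $\pi_q(\mathcal D)\ge1/2$, one of the two risks is at least $q/2\ge q(\mathcal D)/4$. This proves the lower bound.

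For the upper bound let $k=\lfloor(Kq(\mathcal D))^{-2/5}\rfloor$, where the absolute constant $K$ is chosen below. If $k<6$, the claim follows from $\rho\le2$. So assume $k\ge6$.

The class $\mathcal F$ contains a $(3k)^{-1/2}$-net for the supremum norm with $N\le e^{c\sqrt k}$ elements, where $c$ is an absolute constant (Kolmogorov and Tikhomirov (1961)). Use the candidates

$$\big(g,\ 1/k,\ l/k,\ \mathcal D,\ 0,\ 1/(k^2N)\big)$$

with $g$ in the net and $l\in[k]$. Their levels sum to $1/k$.

For each $f\in\mathcal F$ some $g$ in the net has $\Delta(f,g)\le1/k$. With $l=\lceil kH(f)\rceil+2$, condition (5) holds and $b-H(f)<3/k$. As before, $B\in\mathcal D$ almost surely. Since $1/(k^2q(\mathcal D))\ge K\sqrt k$, Lemma 3 and (9) yield

$$\mathbf P\{\Delta^*(f,f_n)\ge3/k\}\le\frac1k+60k^2e^{c\sqrt k}\,2^{-K\sqrt k/200}\le\frac2k,$$

provided that $K$ is large enough.

Members of $\mathcal F$ are bounded by one, and the difference of any two of their translates vanishes outside a set of measure $12$. By the Cauchy–Schwarz inequality, $\rho(f_n,f)^2\le12\cdot16\,\Delta^*(f,f_n)$. Therefore

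$$\mathbf E\rho(f_n,f)\le\frac{24}{\sqrt k}+\frac4k\le C\,q(\mathcal D)^{1/5}.\qquad\square$$

### 4.4 Proof of Theorem 3

Assume (c), and use the enlarged estimate for the single model $(\mathcal D_n,0)$ of weight one. Given $f$ and $\epsilon$, take $q$ from Lemma 5. Choose $\beta>0$ with $\pi_q(\mathcal D_n)\le e^{-\beta n}$ for large $n$, and take the corresponding $\delta$.

For large $n$, the conditional probability of $\{\rho(f_n,f)>\epsilon\}$ given the errors is at most $2/n^2$ whenever the expression in (1) is at most $\delta$. This proves the statement about convergence in probability. Together with the Borel–Cantelli lemma it also proves (b). Clearly (b) implies (a).

Now suppose that (c) fails. Then there are $q\in(0,1/2]$ and an infinite set $\mathcal N\subseteq\mathbb N$ along which $\log\pi_q(\mathcal D_n)=o(n)$. With $I_i$ and $R_q$ as in Section 4.2, put

$$N_n=\min_{D\in\mathcal D_n}|R_q\setminus D|.$$

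Changing one $I_i$ changes $N_n$ by at most one. By the bounded differences inequality (McDiarmid (1989)), a deviation of $N_n$ from its mean by at least $t$ in a given direction has probability at most $e^{-2t^2/n}$. In particular,

$$\pi_q(\mathcal D_n)=\mathbf P\{N_n=0\}\le\exp\big(-2(\mathbf EN_n)^2/n\big),$$

so $\mathbf EN_n=o(n)$ along $\mathcal N$. The same inequality and the Borel–Cantelli lemma give $N_n/n\to0$ a.s. along $\mathcal N$.

Let the $X_i$ have density $f^{(0)}$. Set $Y_{i,n}=4I_i$ for $n\in\mathcal N$, and $Y_{i,n}=0$ otherwise. These errors satisfy (1), and for $n\in\mathcal N$ the data form an exact sample from $f^{(q)}$. An estimate as in (a) would converge along $\mathcal N$ to both $f^{(0)}$ and $f^{(q)}$. This contradicts $\rho(f^{(0)},f^{(q)})\ge2q$. □

### 4.5 Proof of Theorem 4

Enumerate all tuples $(m,\mathcal A,p,k,\mathcal C)$ in which $m,k\in\mathbb N$, $\mathcal A$ is a hereditary family of subsets of $[m]$, $p\in(0,1)$ is rational, and $\mathcal C$ is a finite nonempty subset of $\mathbb Q^k$.

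For $n\ge\max(j,m,2k)$, the $j$-th tuple contributes the following models. The family $\mathcal D$ consists of all $D\subseteq[n]$ with

$$\#\big\{i\in\{0,\dots,n-m\}:(D-i)\cap[m]\in\mathcal A\big\}\ge p\,(n-m+1).\tag{11}$$

It is hereditary. A correction $v$ consists of $o$ zeros, where $0\le o<k$, followed by $\lfloor(n-o)/k\rfloor$ words from $\mathcal C$, followed by zeros. There are at most $k|\mathcal C|^{n/k}$ corrections, and each model $(\mathcal D,v)$ receives the weight

$$w=\big(2j^2k\,|\mathcal C|^{n/k}\big)^{-1}.$$

The total weight is less than one. Let $f_n$ be the enlarged estimate, or any fixed density as long as the list is empty.

Fix $f$ and $\epsilon$, and take $q$ from Lemma 5. By (2) there are $m$, $\mathcal A$ and a rational $p$ with

$$\pi_q(\mathcal A)<p<\mathbf P\big\{\{i\in[m]:W_i\ne0\}\in\mathcal A\big\}.$$

By the ergodic theorem, almost surely the set $D_n=\{i\le n:W_i\ne0\}$ satisfies (11) for all large $n$.

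For $D=R_q$, on the other hand, the count in (11) has mean $\pi_q(\mathcal A)(n-m+1)$. It changes by at most $m$ when one index is added or removed. By the bounded differences inequality there is $\beta>0$ with $\pi_q(\mathcal D)\le e^{-2\beta n}$ for large $n$. Take the corresponding $\delta$ from Lemma 5.

Choose a measurable $\psi$ with finitely many rational values such that

$$\mathbf E\min(|V_1-\psi(V_1)|,1)<\delta/4 .$$

The process $(\psi(V_i))$ is ergodic and has entropy rate zero. By the Shannon–McMillan theorem (cf. Shields (1996)) there are $k$ and a finite nonempty set $\mathcal C\subset\mathbb Q^k$ with

$$|\mathcal C|\le e^{\beta k/2},\qquad\mathbf P\{(\psi(V_1),\dots,\psi(V_k))\notin\mathcal C\}<\delta/4 .$$

The models of the tuple $(m,\mathcal A,p,k,\mathcal C)$ have weight at least $e^{-\beta n}$ for large $n$. They therefore satisfy the first condition in (8).

By the ergodic theorem, almost surely and for large $n$, fewer than $\delta n/4$ of the words $(\psi(V_{i+1}),\dots,\psi(V_{i+k}))$, $0\le i<n$, lie outside $\mathcal C$. For some $o$, fewer than $\delta n/(4k)$ of these words have $i\equiv o\pmod k$. Hence one of the corrections satisfies $v_i=\psi(V_i)$ for all but at most $\delta n/4+2k$ indices. Since $W_i=0$ for $i\notin D_n$, another application of the ergodic theorem gives

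$$\begin{aligned}\sum_{i\notin D_n}\min(|Y_{i,n}-v_i|,1)&\le\sum_{i=1}^n\min(|Y_{i,n}-V_i-W_i|,1)+\sum_{i=1}^n\min(|V_i-\psi(V_i)|,1)+\frac{\delta n}4+2k\\&\le\delta n\end{aligned}$$

for all large $n$, almost surely.

Thus, for almost every realization of the errors, some model satisfies (8) for each sufficiently large $n$. Condition on the errors. Lemma 5 and the Borel–Cantelli lemma show that $\limsup_n\rho(f_n,f)\le\epsilon$ almost surely. Since $\epsilon$ was arbitrary, the theorem follows. □

## References

[1] Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Annals of Statistics*, **38**, pp. 3063–3092.

[2] Bollobás, B. and Erdős, P. (1976). Cliques in random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, **80**, pp. 419–427.

[3] Bollobás, B. and Thomason, A. (1987). Threshold functions. *Combinatorica*, **7**, pp. 35–38.

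[4] Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, **20**, pp. 335–402.

[5] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, **180**, pp. 225–234.

[6] Bott, A.-K., Devroye, L. and Kohler, M. (2013). Estimation of a distribution from data with small measurement errors. *Electronic Journal of Statistics*, **7**, pp. 2457–2476.

[7] Christ, M. and Kiselev, A. (2001). Maximal functions associated to filtrations. *Journal of Functional Analysis*, **179**, pp. 409–425.

[8] Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *Journal of the Royal Statistical Society, Series B*, **78**, pp. 231–252.

[9] Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, **14**, pp. 562–579.

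[10] Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics*, **11**, pp. 896–904.

[11] Devroye, L. (1989). Consistent deconvolution in density estimation. *Canadian Journal of Statistics*, **17**, pp. 235–239.

[12] Devroye, L., Felber, T., Kohler, M. and Krzyżak, A. (2012). $L_1$-consistent estimation of the density of residuals in random design regression models. *Statistics and Probability Letters*, **82**, pp. 173–179.

[13] d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.

[14] Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Mathematical Systems Theory*, **1**, pp. 1–49.

[15] Gassiat, É., Le Corff, S. and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *Journal of Machine Learning Research*, **21**. arXiv:1902.01070.

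[16] Gassiat, É. and Rousseau, J. (2016). Nonparametric finite translation hidden Markov models and extensions. *Bernoulli*, **22**, pp. 193–212.

[17] Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, **102**, pp. 359–378.

[18] Hirt, M. and Maurer, U. (2000). Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology*, **13**, pp. 31–60.

[19] Kalavasis, A., Kothari, P. K., Li, S. and Zampetakis, M. (2026). Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.

[20] Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2*, **17**, pp. 277–364.

[21] Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis*, **65**, pp. 139–165.

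[22] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics 1989*, pp. 148–188. Cambridge University Press.

[23] Meister, A., Stadtmüller, U. and Wagner, C. (2010). Density deconvolution in a two-level heteroscedastic model with unknown error density. *Electronic Journal of Statistics*, **4**, pp. 36–57.

[24] Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geometric and Functional Analysis*, **23**, pp. 1062–1097.

[25] O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

[26] Shields, P. C. (1996). *The Ergodic Theory of Discrete Sample Paths*. American Mathematical Society.

[27] Sinai, Ya. G. (1964). On a weak isomorphism of transformations with invariant measure. *Matematicheskii Sbornik*, **63**, pp. 23–42.

[28] Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, **36**, pp. 423–439.
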